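# An elementary proof of the formulas for the extremal ranks of $A+BXC$ when the rank of $X$ is fixed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian determined the maximal and minimal ranks of $A+BXC$ over all matrices $X$ of a given rank by means of the restricted singular value decomposition. This note gives a short proof that needs no simultaneous decomposition and no division into cases. The minimum is obtained from the rank–nullity theorem and the fact that a vector space is not the union of two proper subspaces. The maximum is attained by a diagonal matrix after reordering rows and columns. Closed formulas follow for the case where the rank of $X$ lies in an interval, and for the corresponding block completion problem.

## 1. Introduction

In a fixed-rank approximation problem, a given matrix is corrected by a matrix of prescribed rank so as to optimize some measure of the result. When this measure is the rank itself, the optimal value is an integer, and one may hope to express it through the ranks of the data. We consider the matrix-valued function
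$$
\phi(X)=A+BXC, \tag{1.1}
$$
where $A\in\mathbb C^{m\times n}$, $B\in\mathbb C^{m\times p}$ and $C\in\mathbb C^{q\times n}$ are fixed and $X\in\mathbb C^{p\times q}$ varies.

**Problem 1.1.** Given an integer $t$ with $0\leqslant t\leqslant\min\{p,q\}$, find the largest and the smallest rank of $\phi(X)$ among the matrices $X$ of rank $t$.

Write $r(\cdot)$ for the rank, and put
$$
G=[\,A,\ B\,],\qquad H=\begin{bmatrix}A\\ C\end{bmatrix},\qquad M=\begin{bmatrix}A&B\\ C&0\end{bmatrix}. \tag{1.2}
$$
Without a constraint on $X$, the answers are
$$
\max_X r[\phi(X)]=\min\{r(G),\,r(H)\},\qquad \min_X r[\phi(X)]=r(G)+r(H)-r(M). \tag{1.3}
$$
These have been derived by simultaneous decompositions and by generalized inverses; see [2, 6, 8]. The equivalent problem of completing a $2\times2$ block matrix with minimal rank can also be solved by selecting rows and columns; see [10] and [3, Section 2].

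Tian [7, Theorem 3.1] solved Problem 1.1. His proof, the only one we know, starts from the restricted singular value decomposition of $(A,B,C)$ due to Zha [11], including the formulas for its block sizes. This brings $\phi(X)$ to a $6\times6$ block form. Two lemmas on the attainable ranks of block matrices and a separate theorem on $A+X$ then complete the argument.

The proof below uses none of these results, nor (1.3). Its starting point is that $r(H)-r[\phi(X)]$ is the dimension of the intersection of the graph of $X$ with one fixed subspace. Section 2 maximizes such an intersection by choosing vectors one at a time, and Section 3 deduces Tian's theorem.

The tools are not new. Subspaces of a product space are the linear relations of [1], and they are used to keep track of ranks of block matrices in [12, Lemma 1]. The pairs selected in Section 2 form a matching in the sense of the linear Kőnig theorem of Lovász [4]; see Weaver [9, Section 1.2]. We do not need that theorem, because in a subspace a greedy choice suffices.

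We denote by $\mathbb C_t^{p\times q}$ the set of $p\times q$ matrices of rank $t$. The range, null space and conjugate transpose of $A$ are $\mathscr R(A)$, $\mathscr N(A)$ and $A^*$. Blocks and lists of vectors may be empty, and a minor of order zero equals $1$. We need two textbook facts, the first of which is a form of a rank identity in [5].

**Lemma 1.2.** *If $P$ and $Q$ have the same number of columns, then*
$$
\dim Q\mathscr N(P)=r\begin{bmatrix}P\\ Q\end{bmatrix}-r(P).
$$

**Proof.** The restriction of $Q$ to $\mathscr N(P)$ has kernel $\mathscr N(P)\cap\mathscr N(Q)$, which is the null space of the stacked matrix. Apply the rank–nullity theorem. $\square$

**Lemma 1.3.** *A vector space is not the union of two proper subspaces.*

**Proof.** Take $x$ outside the first subspace and $y$ outside the second. One of $x$, $y$ and $x+y$ lies outside both. $\square$

## 2. Intersection of a subspace with the graph of $X$

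Let $L$ be a subspace of $\mathbb C^q\times\mathbb C^p$, and let $U\subseteq\mathbb C^q$ and $V\subseteq\mathbb C^p$ be its projections onto the two factors. For $X\in\mathbb C^{p\times q}$, define the following subspaces of $U$:
$$
K=\{u \mid (u,0)\in L\},\qquad Z(X)=\{u\mid (u,Xu)\in L\}.
$$

**Theorem 2.1.** *Let $d=\dim U$, $e=\dim V$ and $k=\dim K$. For $0\leqslant t\leqslant\min\{p,q\}$,*
$$
\max_{X\in\mathbb C_t^{p\times q}}\dim Z(X)=\min\{\,d,\ \ e+q-t,\ \ k+t\,\}. \tag{2.1}
$$

**Proof.** Put $j=\min\{k,\,q-t\}$ and $l=\min\{d-j,\,e,\,t\}$. Both are nonnegative, and
$$
j+l=\min\{\,d,\ \ k+e,\ \ e+q-t,\ \ k+t,\ \ q\,\}.
$$
Since $k+e=\dim L\geqslant d$ and $q\geqslant d$, the right-hand side of (2.1) is $j+l$.

Let $X$ have rank $t$. Its restriction to $Z(X)$ has kernel $K\cap\mathscr N(X)$ and has image inside $V\cap\mathscr R(X)$. Hence $\dim Z(X)\leqslant j+\min\{e,t\}$. Also $\dim Z(X)\leqslant d$, so $\dim Z(X)\leqslant j+l$.

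To attain this bound, take independent vectors $u_1,\dots,u_j\in K$. For $i=1,\dots,l$ in turn, choose a pair $(u_{j+i},v_i)\in L$ with
$$
u_{j+i}\notin\operatorname{span}\{u_1,\dots,u_{j+i-1}\},\qquad v_i\notin\operatorname{span}\{v_1,\dots,v_{i-1}\}.
$$
The pairs that violate the first condition form a proper subspace of $L$, because $j+i-1<d$. So do the pairs that violate the second, because $i-1<e$. The choice is therefore possible by Lemma 1.3.

Extend the two lists to bases $u_1,\dots,u_q$ of $\mathbb C^q$ and $v_1,\dots,v_p$ of $\mathbb C^p$. Since $j+t\leqslant q$ and $t\leqslant p$, we can define $X$ by
$$
Xu_{j+i}=v_i\quad(1\leqslant i\leqslant t),
$$
sending all other basis vectors to zero. Then $r(X)=t$. The space $Z(X)$ contains $u_1,\dots,u_j$, which lie in $K$ and are sent to zero. It also contains $u_{j+1},\dots,u_{j+l}$, because $l\leqslant t$. Thus $\dim Z(X)\geqslant j+l$. $\square$

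## 3. Rank optimization of $A+BXC$

We now prove the main theorem of [7], together with the four consequences included in its statement.

**Theorem 3.1** (Tian [7]). *Let $G$, $H$ and $M$ be as in (1.2), and let $0\leqslant t\leqslant\min\{p,q\}$. Then*
$$
\max_{X\in\mathbb C_t^{p\times q}}r(A+BXC)=\min\{\,r(G),\ \ r(H),\ \ r(A)+t\,\}, \tag{3.1}
$$
$$
\min_{X\in\mathbb C_t^{p\times q}}r(A+BXC)=\max\{\,r(G)+r(H)-r(M),\ \ r(G)+r(H)-r(A)+t-p-q,\ \ r(A)-t\,\}. \tag{3.2}
$$
*In particular, the following hold.*

**(a)** *For $m=n$, some $X$ of rank $t$ makes $A+BXC$ nonsingular exactly when $r(G)=r(H)=m$ and $r(A)\geqslant m-t$.*

**(b)** *The equation $A+BXC=0$ has a solution of rank $t$ exactly when*
$$
\mathscr R(A)\subseteq\mathscr R(B),\quad \mathscr R(A^*)\subseteq\mathscr R(C^*),\quad r(G)+r(H)\leqslant r(A)-t+p+q,\quad r(A)\leqslant t.
$$

**(c)** *For $t\neq0$, the rank of $A+BXC$ is constant on $\mathbb C_t^{p\times q}$ exactly when at least one of the following holds:*

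- (i) $r(M)=r(G)$;
- (ii) $r(M)=r(H)$;
- (iii) $r(M)=r(G)+r(H)-r(A)-t$;
- (iv) $r(G)=r(A)+p+q-t$;
- (v) $r(H)=r(A)+p+q-t$;
- (vi) $r(G)+r(H)=2r(A)+p+q$, *or equivalently,* $r(B)=p$, $r(C)=q$, $\mathscr R(A)\cap\mathscr R(B)=\{0\}$ *and* $\mathscr R(A^*)\cap\mathscr R(C^*)=\{0\}$.

**(d)** *If $\mathscr R(A)\subseteq\mathscr R(B)$ and $\mathscr R(A^*)\subseteq\mathscr R(C^*)$, the maximum and the minimum are, respectively,*
$$
\min\{r(B),\ r(C),\ r(A)+t\},\qquad \max\{0,\ \ r(B)+r(C)-r(A)+t-p-q,\ \ r(A)-t\}.
$$

**Proof.** *The maximum.* The columns of $\phi(X)$ lie in the column space of $G$, its rows lie in the row space of $H$, and $r[\phi(X)]\leqslant r(A)+r(X)$. This gives "$\leqslant$" in (3.1).

Write the right-hand side of (3.1) as $r(A)+c$, so that $0\leqslant c\leqslant t$. Factor $A=PQ$, where the columns of $P$ are a basis of the column space of $A$ and the rows of $Q$ are a basis of its row space. Since $r(G)\geqslant r(A)+c$, some $c$ columns of $B$ form an independent set together with the columns of $P$. Likewise, some $c$ rows of $C$ form an independent set together with the rows of $Q$. Call these submatrices $B_1$ and $C_1$. We may assume that they come first in $B$ and $C$, since reordering only permutes the rows and columns of $X$.

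For the $p\times q$ matrix $X_\varepsilon=\operatorname{diag}(I_c,\ \varepsilon I_{t-c},\ 0)$ we have
$$
\phi(X_0)=[\,P,\ B_1\,]\begin{bmatrix}Q\\ C_1\end{bmatrix}.
$$
The first factor has full column rank and the second has full row rank, so $\phi(X_0)$ has a nonzero minor of order $r(A)+c$. For small $\varepsilon\ne0$, the same minor of $\phi(X_\varepsilon)$ is nonzero and $r(X_\varepsilon)=t$. This proves (3.1).

*The minimum.* Apply Theorem 2.1 to
$$
L=\{(Cx,\,y)\mid Ax+By=0\}.
$$
Here $(u,Xu)\in L$ means that $u=Cx$ for some $x$ with $Ax+BXCx=0$. The four subspaces of Section 2, with their dimensions given by Lemma 1.2, are therefore
$$
\begin{aligned}
U&=[\,C,\ 0\,]\,\mathscr N(G), & d&=r(M)-r(G),\\
V&=[\,0,\ I_p\,]\,\mathscr N(G), & e&=r(A)+p-r(G),\\
K&=C\,\mathscr N(A), & k&=r(H)-r(A),\\
Z(X)&=C\,\mathscr N(\phi(X)),\qquad & \dim Z(X)&=r(H)-r[\phi(X)].
\end{aligned}
$$
The last line uses the row operation that turns $\begin{bmatrix}A+BXC\\ C\end{bmatrix}$ into $H$. By (2.1), the minimal rank of $\phi(X)$ is $r(H)-\min\{d,\ e+q-t,\ k+t\}$, which is (3.2).

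*The consequences.* Part (a) is read off from (3.1). The two inclusions in (d) give $r(G)=r(B)$, $r(H)=r(C)$ and $r(M)=r(B)+r(C)$, which proves (d). These inclusions are necessary for $A+BXC=0$. When they hold, the first term in (3.2) is zero, and requiring the other two to be nonpositive gives (b).

For (c), each of the three terms in (3.2) is at most each of the three terms in (3.1). The rank is thus constant exactly when a term of (3.2) equals a term of (3.1). For $t>0$, the term $r(A)-t$ is smaller than all terms of (3.1). Equating the first term of (3.2) with $r(H)$, $r(G)$ and $r(A)+t$ gives (i)–(iii). Doing the same with the second term gives (iv)–(vi). The two forms of (vi) both say that equality holds throughout
$$
r(G)\leqslant r(A)+r(B)\leqslant r(A)+p,\qquad r(H)\leqslant r(A)+r(C)\leqslant r(A)+q. \qquad\square
$$

When $r(X)$ ranges over an interval, [7, Corollary 3.3] gives the minimal rank as the least of the corresponding values of (3.2). This least value has a closed form.

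**Corollary 3.2.** *For $0\leqslant s\leqslant t\leqslant\min\{p,q\}$, the maximal rank of $A+BXC$ subject to $s\leqslant r(X)\leqslant t$ is given by (3.1), and the minimal rank is*
$$
\nu=\max\{\,r(G)+r(H)-r(M),\ \ r(G)+r(H)-r(A)+s-p-q,\ \ r(A)-t\,\}.
$$

**Proof.** The right-hand side of (3.1) is nondecreasing in $t$, which gives the maximum.

Put $b=r(G)+r(H)-r(A)-p-q$. By (3.2), the minimum over the matrices of rank $\tau\in[s,t]$ is at least $\nu$, with equality if $r(A)-\nu\leqslant\tau\leqslant\nu-b$. The definition of $\nu$ gives $r(A)-\nu\leqslant t$ and $s\leqslant\nu-b$. From $r(M)\leqslant r(G)+q$ and $r(M)\leqslant r(H)+p$ we also get
$$
r(A)+b\leqslant 2\,[\,r(G)+r(H)-r(M)\,]\leqslant2\nu .
$$
Hence $\tau=\max\{s,\ r(A)-\nu\}$ meets all the requirements. $\square$

## 4. Completing a block matrix with extremal ranks

As in [7, Section 4], the formulas apply to the partially specified matrix
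$$
\psi(X)=\begin{bmatrix}A&B\\ C&X\end{bmatrix}=M+\begin{bmatrix}0\\ I_q\end{bmatrix}X\,[\,0,\ I_p\,],\qquad X\in\mathbb C^{q\times p}. \tag{4.1}
$$
The case $s=t$ of the next result is [7, Theorem 4.1(a)].

**Theorem 4.1.** *For $0\leqslant s\leqslant t\leqslant\min\{p,q\}$,*
$$
\begin{aligned}
\max_{s\leqslant r(X)\leqslant t}r[\psi(X)]&=\min\{\,r(G)+q,\ \ r(H)+p,\ \ r(M)+t\,\},\\
\min_{s\leqslant r(X)\leqslant t}r[\psi(X)]&=\max\{\,r(G)+r(H)-r(A),\ \ r(G)+r(H)-r(M)+s,\ \ r(M)-t\,\}.
\end{aligned}
$$

**Proof.** Apply Corollary 3.2 to (4.1). The ranks $r(A)$, $r(G)$, $r(H)$ and $r(M)$ are replaced by $r(M)$, $r(G)+q$, $r(H)+p$ and $r(A)+p+q$, respectively. $\square$

## 5. Concluding remarks

The proof constructs the extremal matrices, and it explains the three terms of (3.2). The first comes from the inclusion $Z(X)\subseteq U$. The other two come from bounding the kernel and the image of $X$ on $Z(X)$.

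The proof of (3.2) is valid over every field. The proof of (3.1) uses the complex numbers only to choose a small $\varepsilon$. Over another field, replace $\varepsilon I_{t-c}$ by $\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_{t-c})$. Each $\varepsilon_i$ multiplies a matrix of rank at most one in $\phi(X)$, so the chosen minor is affine in each $\varepsilon_i$ separately. If the field has at least three elements, the $\varepsilon_i$ can therefore be made nonzero one at a time while the minor stays nonzero. Thus (3.1) holds over all such fields. Over the field with two elements it fails for $A=B=C=[1]$ and $t=1$.
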